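# Optimal Deterministic $k$-Clustering for Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric $k$-clustering, we choose $k$ centers among $n$ points so as to minimize a norm of the vector of distances from the points to their nearest centers. For the $\ell_\infty$ norm ($k$-center), Gonzalez obtained a **deterministic** $2$-approximation from $O(nk)$ distance queries. For the $\ell_1$ norm ($k$-median), Costa and Farokhnejad showed that a constant approximation from $\tilde O(nk)$ queries requires **randomization** whenever $k=n^{o(1)}$.

We ask: **which clustering objectives need randomness, and how much is lost without it?** For every symmetric norm and every budget of $Q\ge nk\,\mathrm{polylog}\,n$ queries, we show that the best deterministic approximation ratio on metrics of polynomial aspect ratio is
$$\Theta\!\left(\frac{\|(\log Q,\ \log Q,\ \dots,\ \log Q)\|}{\|(\log\frac Q1,\ \log\frac Q2,\ \dots,\ \log\frac Qn)\|}\right).$$
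One query strategy is optimal for all norms at once, and so is one adversary. We also show that the loss occurs only in nearly maximal dimension. Up to doubling dimension $c\log n/\log\log n$, $\tilde O(nk)$ deterministic queries give a constant approximation for every symmetric norm.

## 1 Introduction

Let $(V,d)$ be a metric space with $n$ points. A set of centers $S\subseteq V$ determines the vector of distances $d(x,S)$, and a clustering objective turns this vector into a number. We consider all objectives of the form
$$\mathrm{cost}(S):=\big\|(d(x,S))_{x\in V}\big\|,$$
where the norm is *symmetric*, i.e. invariant under permutations and sign changes of the coordinates. The task is to minimize $\mathrm{cost}(S)$ subject to $|S|\le k$. The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, the square root of $k$-means, and $k$-center. The top-$\ell$ norm, which sums the $\ell$ largest distances, gives the $\ell$-centrum problem.

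**The State of the Art.** Any bounded approximation needs $\Omega(nk)$ queries to $d$, and randomized algorithms obtain a constant approximation for $k$-median and $k$-means with $\tilde O(nk)$ queries [MP02]. For $k$-center, randomization is unnecessary [Gon85]. For $k$-median, Costa and Farokhnejad [CF25] placed the best deterministic ratio at this budget between $\Omega(\log n/(\log k+\log\log n))$ and $O(\log(n/k))$. They proved the same bounds for the $\ell_2$ norm.

**Between $k$-Median and $k$-Center.** The value of randomness therefore depends on the norm, but these results do not say how. For example, it is unclear whether the sum of the $\sqrt n$ largest distances behaves like $k$-median or like $k$-center.

> **Question 1.** Which clustering objectives can be approximated deterministically with few queries, and how does the best ratio depend on the objective?

### 1.1 Our Results

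For a budget $Q\ge 2n$, define the vector $g\in(0,1]^n$ and the number $\rho(Q)\ge1$ by
$$g_i:=\frac{\log(Q/i)}{\log Q},\qquad \rho(Q):=\frac{\|\mathbf 1\|}{\|g\|}.$$
We show that $\rho(Q)$ answers Question 1 up to absolute constants. Let $\Delta$ bound the aspect ratio of the metric, and let $\Lambda:=\lceil\log(n\Delta)\rceil$.

**Theorem 1.1.** *For every $Q\ge nk\Lambda^{10}$, a deterministic algorithm computes an $O(\rho(Q))$-approximation using at most $Q$ queries. Its queries do not depend on the norm.*

**Theorem 1.2.** *For every $Q\ge 2nk$, every deterministic algorithm that uses at most $Q$ queries has approximation ratio $\Omega(\rho(Q))$, even on metrics of aspect ratio $O(\log n)$.*

With randomization, $\tilde O(nk)$ queries give a constant ratio for every symmetric norm (Section 5.2). Thus $\rho(Q)$ is also the size of the gap between the two settings. For the two standard families of norms, it takes the following values.

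| Norm | Optimal deterministic ratio |
|---|---|
| $\ell_p$, for $1\le p\le\infty$ | $\Theta\left(1+\dfrac{\log n}{p+\log(Q/n)}\right)$ |
| top-$\ell$, for $1\le \ell\le n$ | $\Theta\left(1+\dfrac{\log \ell}{\log(Q/\ell)}\right)$ |

In particular, *the sum of the $n^{0.99}$ largest distances has a deterministic constant approximation with $\tilde O(nk)$ queries*. In general, a constant ratio is possible exactly when $Q^{1-\Omega(1)}$ coordinates carry a constant fraction of $\|\mathbf 1\|$.

Our algorithm finds, in $O(Q)$ time, a set of $\tilde O(k)$ centers that achieves the stated ratio for all norms simultaneously. It then selects $k$ of them. For a general norm, we make this selection by exhaustive search. For $\ell_1$ and $\ell_2$, the extraction step of [GMMO00, CF25] makes it in $\tilde O(nk)$ time with a constant loss, so in these two cases our bound also holds for running time and matches the lower bounds of [CF25].

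**Our Results for Doubling Metrics.** Every $n$-point metric has doubling dimension at most $\log n$. We show that the gap needs a dimension close to this maximum.

**Theorem 1.3.** *There is a constant $c>0$ such that, on metrics of doubling dimension at most $c\log n/\log\log n$, a deterministic algorithm computes an $O(1)$-approximation for any symmetric norm using $\tilde O(nk)$ queries.*

The usual net-based methods pay a factor exponential in the dimension, which fits this budget only in dimension $O(\log\log n)$ when $k$ is small. The algorithm of Theorem 1.3 takes exponential time. We do not locate the exact threshold between $\log n/\log\log n$ and $\log n$.

### 1.2 Related Work

Chakrabarty and Swamy [CS19] gave polynomial-time constant approximations for clustering under symmetric norms, given a suitable oracle for the norm. Solutions that use a logarithmic factor more centers and are good for many norms at once go back to Kumar and Kleinberg [KK00]. Neither work restricts access to the metric. For $k=1$, deterministic tradeoffs between queries and approximation are known for the median [Cha16, Cha22] and for the center with outliers [Nar18].

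We use several existing ideas. Our outer loop is the successive halving of [MP02]. Section 4.4 is a covering version of the hierarchy in [GMMO00, CF25]. Sections 4.1 and 4.2 are in the spirit of [CKMN01] and [MG82], respectively. Our adversary is the expander-based one of Chang [Cha22] with different parameters, and it is closely related to those of [BEF+23, CF25]. Our contribution there is to show that its whole distance profile is extremal. Section 7 uses the method of Grossman and Moshkovitz [GM16], which combines tests of growing size with a union bound over sketches of the input.

### 1.3 Organization

Section 2 fixes notation and proves an inequality for norms, and Section 3 outlines the argument. Sections 4 and 5 prove Theorem 1.1. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Preliminaries

Logarithms have base $2$, and $n$ is larger than a suitable constant. Distances between distinct points lie in $[1,\Delta]$, and $\tilde O(\cdot)$ hides powers of $\Lambda$. We write $v_i(S)$ for the $i$-th largest of the distances $d(x,S)$ and call $v(S)$ the *profile* of $S$. Products of vectors are coordinatewise, and $\mathbf 1_m$ consists of $m$ ones followed by zeros. Every symmetric norm is monotone on nonnegative vectors.

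**The Projection Lemma.** We use the following standard fact [CKY06].

**Lemma 2.1.** *For nonempty $O,X\subseteq V$, there is $S\subseteq X$ with $|S|\le|O|$ and $d(x,S)\le d(x,X)+2d(x,O)$ for all $x$.*

*Proof.* For each $o\in O$, put a nearest point of $X$ into $S$. If $o$ is nearest to $x$, then $d(x,S)\le d(x,o)+d(o,X)\le 2d(x,o)+d(x,X)$. ∎

**A Chebyshev Inequality for Norms.** The next lemma is the reason that two evaluations of the norm determine the answer.

**Lemma 2.2.** *Every nonincreasing $u\in\mathbb R_{\ge0}^n$ satisfies $\|u\|\le4\rho(Q)\,\|ug\|$.*

*Proof.* Write $\rho=\rho(Q)$, and let $m$ be the last index with $g_m\ge1/(2\rho)$. It exists because $g_1=1$. We have $\|\mathbf 1\|/\rho=\|g\|\le\|g\mathbf 1_m\|+\|\mathbf 1\|/(2\rho)$, and so
$$\|\mathbf 1\|\le2\rho\,\|g\mathbf 1_m\|.\tag{1}$$
Consequently,
$$\|u\|\le\|u\mathbf 1_m\|+u_m\|\mathbf 1\|\le2\rho\|ug\mathbf 1_m\|+2\rho\,u_m\|g\mathbf 1_m\|\le4\rho\|ug\|.\qquad∎$$

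**Evaluating $\rho(Q)$.** Write $\log(Q/i)=\log(Q/n)+\log(n/i)$, and let $q=\min(p,\log n)$. The $p$-th power mean of $\log(n/i)$ over $i\le n$ is $O(q)$, because $\int_0^1\ln^p(1/x)\,dx=\Gamma(p+1)$. The indices $i\le\lceil n2^{-q}\rceil$ show that it is at least $(q-1)/2$. This gives the first row of the table. The second row holds because the average of $\log(Q/i)$ over $i\le\ell$ is $\log(Q/\ell)+O(1)$.

For the criterion in Section 1.1, inequality (1) gives $\|\mathbf 1_m\|\ge\|\mathbf 1\|/(2\rho)$ for some $m\le Q^{1-1/(2\rho)}$. Conversely, $\|g\|\ge\epsilon\|\mathbf 1_m\|$ whenever $m\le \min(n,Q^{1-\epsilon})$.

## 3 Technical Overview

### 3.1 Profiles Instead of Norms

Suppose that $k$ balls of radius $r$ contain all but $i$ points. We show that $Q$ deterministic queries suffice to cover a constant fraction of the points with $\tilde O(k)$ balls of radius $O(r/g_i)$. The algorithm benefits from whichever $i$ is best. To force it to use radius $R$, an instance must therefore have an optimal profile of $\Omega(Rg_i)$ at every such $i$. Our adversary achieves this profile.

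### 3.2 Obtaining the Right Branching Factor

A hierarchy in the style of [CF25], with $N$ points and branching factor $b$, uses $\tilde O(Nkb)$ queries and adds $O(r)$ to the radius at each of its $\log_bN$ levels. On the original input, we can only afford $b\approx Q/(nk)$. We need $\log b=\Omega(\log(Q/i))$, so we first shrink the input in two steps, each of which moves points by $O(r)$.

**Idea I: From $n$ Points to $O(i+k)$.** Among $2k$ points that are pairwise far apart, at least $k$ are outliers. A greedy net can thus be restarted whenever it reaches size $2k$, and the outliers pay for the restarts.

**Idea II: Saving Another Factor of $k$.** When two blocks are merged, their centers tell us which pairs of points might be close. If a center has $k$ points around it, we contract them. Otherwise, we can afford to find all close pairs and choose new centers from scratch. The radius then does not grow from one level to the next.

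## 4 A Deterministic Algorithm for Covering Most Points

Fix a set $O$ of at most $k$ points, which is unknown to the algorithm. A point is an *$r$-inlier* if it lies within distance $r$ of $O$, and an *$r$-outlier* otherwise. Let $K:=100k\Lambda$, and assume that $Q\ge nk\Lambda^{10}$. This section proves the following theorem.

**Theorem 4.1.** *Given $U\subseteq V$ and $r>0$, a deterministic algorithm $\mathrm{Cover}(U,r)$ returns at most $2K$ points in $O(|U|K+\Lambda^2\sqrt{nQ})$ time. If $U$ has fewer than $i\le n$ $r$-outliers, then all but at most $|U|/4$ of its $r$-inliers lie within distance $300r/g_i$ of the output.*

### 4.1 Greedy Thinning

The subroutine $\mathrm{Thin}(Y,C,R)$ takes a set $Y$ with weights $w$, a set of candidates $C$, and a radius $R$.

> Scan $C$ once. If the unassigned points of $Y$ within distance $R$ of the current candidate weigh more than $w(Y)/K$, make the candidate a *hub* and assign these points to it. Finally, *drop* all unassigned points.

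**Claim 4.2.** *Thin creates at most $K$ hubs. If every $r$-inlier of $Y$ has a candidate within distance $R-2r$, then the dropped $r$-inliers weigh at most $w(Y)/(100\Lambda)$.*

*Proof.* Each hub receives weight more than $w(Y)/K$, which gives the first statement. For $o\in O$, let $Z$ be the set of dropped points within distance $r$ of $o$. If $x\in Z$, a candidate within $R-2r$ of $x$ is within $R$ of all of $Z$. This candidate was rejected while $Z$ was unassigned, so $w(Z)\le w(Y)/K$. Now sum over $O$. ∎

### 4.2 Reducing to the Number of Outliers

> Scan $U$ while maintaining a *pool*, which is initially empty. If the current point is within $2r$ of a pool member, move it to that member. Otherwise, add it to the pool. Whenever the pool reaches size $2k$, empty it.

Let $P$ consist of the points that ever enter the pool. The weight of such a point counts itself and the points moved to it.

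**Lemma 4.3.** *This takes $O(|U|k)$ time. If $U$ has $s$ $r$-outliers, then $|P|\le2s+2k$.*

*Proof.* Each point is compared with at most $2k$ others. Members of a pool are more than $2r$ apart, so at most $k$ of them are $r$-inliers. Every full pool therefore contains at least $k$ outliers, and there are at most $s/k$ full pools. ∎

### 4.3 Compressing by a Factor of $k$

**Lemma 4.4.** *Given a weighted set $P$, a deterministic algorithm $\mathrm{Compress}(P,r)$ computes, in $O(|P|K)$ time, at most $K$ hubs and a set $P'$ with $|P'|\le|P|/k$. Each point of $P$ is assigned to a hub within $2r$, moved to a point of $P'$ within $8r$, or dropped. The dropped $r$-inliers weigh at most $w(P)/100$.*

We give each point of $P'$ the total weight moved to it.

*Proof.* Split $P$ into $\lceil|P|/K\rceil$ blocks of size at most $K$, and make them the leaves of a balanced binary tree. Each node holds a set of *live* points, each assigned to one of at most $K$ hubs within distance $2r$. At a leaf, every point is live and is its own hub. An internal node inherits the live points and hubs of its children, and does the following.

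> 1. Query all pairs of hubs. Let $\Gamma(h)$ denote the currently live points whose hub is within $6r$ of the hub $h$.
> 2. Scan the hubs once. If $|\Gamma(h)|\ge k$, add $h$ to $P'$ and move all points of $\Gamma(h)$ to it. These points are no longer live.
> 3. For each live point $x$ with hub $h$, query the distances from $x$ to $\Gamma(h)$.
> 4. Let $Y$ be the set of live points. Replace the hubs and assignments by those of $\mathrm{Thin}(Y,Y,2r)$. Dropped points are no longer live.

We return $P'$ and the hubs of the root.

Each contraction in Step 2 moves at least $k$ points, each by at most $8r$. Hence $|P'|\le|P|/k$. After Step 2, every hub has $|\Gamma(h)|<k$. If two live points are within $2r$, their hubs are within $6r$. Thus Step 3 finds every pair needed in Step 4, and both steps take $O(|Y|k)$ time.

There are at most $\Lambda$ levels of internal nodes, and nodes on the same level have disjoint live sets. Steps 3 and 4 therefore take $O(|P|k\Lambda)$ time in total. If we store the number of live points of each hub, Steps 1 and 2 take $O(K^2)$ time at each of at most $|P|/K$ internal nodes, plus constant time per moved point.

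Finally, every point is its own candidate in Step 4. By Claim 4.2, each level drops $r$-inliers of weight at most $w(P)/(100\Lambda)$. ∎

### 4.4 The Hierarchy

**Lemma 4.5.** *Given a nonempty weighted set $P$ and an integer $b\ge2$, let $H:=\lceil\log_b\lceil|P|/K\rceil\rceil$. A deterministic algorithm $\mathrm{Merge}(P,r,b)$ computes at most $K$ hubs in $O(|P|bK\Lambda)$ time. The $r$-inliers farther than $2Hr$ from these hubs weigh at most $w(P)/100$.*

*Proof.* Form leaves as in Lemma 4.4, and combine up to $b$ nodes at a time to obtain a tree of height $H\le\Lambda$. A node of height $j$ runs $\mathrm{Thin}(Y,C,2jr)$, where $Y$ and $C$ are the live points and hubs of its children. Each point of $Y$ has a hub in $C$ within $2(j-1)r$, so Claim 4.2 applies. Since $|C|\le bK$, each level takes $O(|P|bK)$ time. Sum the time and the dropped weight over the levels. ∎

### 4.5 Proof of Theorem 4.1

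The algorithm $\mathrm{Cover}(U,r)$ combines the three procedures.

> Compute $P$ as in Lemma 4.3. Run $\mathrm{Compress}(P,3r)$ to obtain $P'$. If $P'\neq\varnothing$, run $\mathrm{Merge}(P',27r,b)$ with $b:=\lfloor\sqrt{Q/|P|}\rfloor$. Return the hubs of both calls.

The call to Merge takes $O((|P|/k)\,bK\Lambda)=O(\Lambda^2\sqrt{nQ})$ time, and the rest takes $O(|U|K)$ time.

We next bound the height $H$. Let $s<i$ be the number of $r$-outliers. If $s<k$, then $|P'|<4$ and $H=0$. Otherwise $|P|\le4i$. Since $Q/i\ge\Lambda^{10}$, we then have $b\ge(Q/i)^{1/4}$, and
$$H\le1+\frac{4\log n}{\log(Q/i)}\le\frac5{g_i}.$$

Now follow an $r$-inlier of $U$. It first moves by at most $2r$ to a $3r$-inlier of $P$. Unless that point is dropped, it is within $6r$ of a returned hub, or it moves by at most $24r$ to a $27r$-inlier of $P'$. By Lemmas 4.4 and 4.5, all but $|U|/50$ of the original inliers end up within
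$$26r+54Hr\le300r/g_i$$
of the output. ∎

## 5 Our Deterministic $k$-Clustering Algorithm

We now prove Theorem 1.1. We may assume that $k\le n/2$, since otherwise we can query all distances.

### 5.1 Our Algorithm

**Phase I:** Set $U\leftarrow V$ and $X\leftarrow\varnothing$. While $U\ne\varnothing$, perform the following round.

> For each $r\in\{1,2,4,\dots,2^{\lceil\log\Delta\rceil}\}$, add the output of $\mathrm{Cover}(U,r)$ to $X$. Query the distances from the new centers to all of $V$. Remove from $U$ the $\lceil|U|/2\rceil$ points closest to $X$.

**Phase II:** Return a subset $S\subseteq X$ of size at most $k$ with minimum cost.

Phase I does not use the norm, and Phase II makes no queries.

### 5.2 Analysis

#### Approximation Ratio

The following lemma compares profiles, and so it applies to all norms at once.

**Lemma 5.1.** *For every nonempty set $O$ of at most $k$ points and every $t\le n$,*
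$$v_t(X)\le600\min_{i\le\lceil t/4\rceil}\frac{v_i(O)}{g_i}.$$

*Proof.* Define the nonincreasing vector $u$ by $u_t:=\min_{i\le t}v_i(O)/g_i$. Consider a round with current set $U$, and let $i\le\lceil|U|/4\rceil$. Since $i\le n-k$, we have $v_i(O)\ge1$. The round therefore tries some $r\in[v_i(O),2v_i(O))$.

For this $r$, there are at most $i-1<|U|/4$ outliers. By Theorem 4.1, more than half of $U$ lies within $600v_i(O)/g_i$ of $X$. Hence every point removed in this round lies within $600u_{\lceil|U|/4\rceil}$ of $X$.

Number the points $x_1,\dots,x_n$ in reverse order of removal. The round that removes $x_t$ has $|U|\ge t$, so $d(x_t,X)\le600u_{\lceil t/4\rceil}$. This bound is nonincreasing in $t$, so it also bounds $v_t(X)$. ∎

Let $O$ be optimal for the given norm, and define $u$ as above. The vector $(u_{\lceil t/4\rceil})_{t\le n}$ is a sum of four vectors, each dominated by a permutation of $u$. Also, $ug\le v(O)$ coordinatewise. Lemmas 5.1 and 2.2 give
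$$\mathrm{cost}(X)\le2400\,\|u\|\le9600\,\rho(Q)\,\|ug\|\le9600\,\rho(Q)\,\mathrm{cost}(O).$$
By Lemma 2.1, $\mathrm{cost}(S)\le\mathrm{cost}(X)+2\,\mathrm{cost}(O)=O(\rho(Q))\cdot\mathrm{cost}(O)$.

#### Query Complexity

There are $O(\Lambda^2)$ calls to Cover, so $|X|=O(k\Lambda^3)$. Phase I takes
$$O\big(nk\Lambda^3+\Lambda^4\sqrt{nQ}\big)=O(Q/\Lambda)$$
time and thus makes at most $Q$ queries. This proves Theorem 1.1. ∎

**The Randomized Setting.** Suppose that we replace Cover by a uniform sample of $O(k\log n)$ points of $U$, as in [MP02]. With high probability, the sample hits every ball of radius $r$ around a point of $O$ that contains at least $|U|/(4k)$ points of $U$. It then covers all but $|U|/4$ inliers at radius $2r$, and the analysis above gives a constant ratio.

## 6 Our Lower Bound for Deterministic $k$-Clustering

We now prove Theorem 1.2. If $k>n/2$, then $Q\ge n^2$ and $\rho(Q)\le2$, so we assume that $k\le n/2$.

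### 6.1 The Proof Strategy

Let $M:=\lceil8Q/n\rceil$ and $R:=\log Q/\log M$. Given a deterministic algorithm, we build a metric in which half of the points are at distance $\Omega(R)$ from its output, while a single center has profile $O(Rg)$.

### 6.2 The Adversary

We use the existence of expanders [HLW06]: for some constant $\beta>0$ and every $n$, there is a constant-degree graph $G_0$ on $V$ in which every set $A$ with $|A|\le n/2$ has at least $\beta|A|$ neighbors outside $A$. Let $\tau:=\lceil\log M/\log(1+\beta)\rceil$.

The adversary maintains a set of *permanent* edges. Initially, these are the pairs at distance at most $\tau$ in $G_0$. A point is *open* until it has received $M$ additional permanent edges, and *closed* from then on. The unweighted graph $G$ consists of the permanent edges and a clique on the open points.

> **Handling a query $\langle x,y\rangle$.** Report the length of a shortest $x$–$y$ path in $G$, and make all edges of this path permanent.

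When the algorithm outputs $S$, the adversary also processes every pair in $S\times V$ as a query. The metric $d$ is the shortest-path metric of the final graph $G$. It has diameter $O(\log n)$, since $G$ contains $G_0$.

### 6.3 Analysis

**Consistency.** The graph $G$ never gains an edge, and every reported distance is realized by a permanent path. All answers therefore agree with $G$ at all later times. In particular, the algorithm outputs $S$ when run on $(V,d)$.

**Lemma 6.1.** *Some point $o$ satisfies $v_i(\{o\})\le10Rg_i$ for all $i$.*

*Proof.* The open points form a clique, so a shortest path contains at most one nonpermanent edge. There are at most $Q+nk\le2Q$ queries, and hence at most $4Q/M\le n/2$ closed points. Let $o$ be open at the end.

Let $Z_j$ be the set of points at distance more than $j$ in $G_0$ from all open points. The set $Z_j$ contains $Z_{j+1}$ and its neighbors, so $|Z_j|\le(n/2)(1+\beta)^{-j}$. Thus, for every integer $h\ge0$, at most $(n/2)M^{-h}$ points have $d(x,o)>h+1$. Taking $h=\lceil\log(n/i)/\log M\rceil$ gives
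$$v_i(\{o\})\le2+\frac{\log(n/i)}{\log M}\le\frac{10\log(Q/i)}{\log M}=10Rg_i.$$
The second inequality uses $M\le(Q/n)^5$. ∎

**Lemma 6.2.** *We have $v_{\lceil n/2\rceil}(S)=\Omega(R)$.*

*Proof.* Let $h:=v_{\lceil n/2\rceil}(S)$. More than $n/2$ points lie within $h$ of $S$, and so $h\ge1$. All pairs in $S\times V$ were processed, so each of these points is joined to $S$ by a permanent path of length at most $h$.

The permanent edges have maximum degree at most $M^a$ for a constant $a\ge1$, and $|S|\le M$. Therefore $n/2\le M^{a(h+2)}\le M^{3ah}$. Since $Q\le nM/8$, we get $Q\le M^{3ah+1}$, and hence $h\ge R/(3a+1)$. ∎

Lemma 6.2 gives $\mathrm{cost}(S)\ge\Omega(R)\,\|\mathbf 1_{\lceil n/2\rceil}\|=\Omega(R)\,\|\mathbf 1\|$. By Lemma 6.1, the optimal cost is at most $10R\|g\|$. The ratio is $\Omega(\rho(Q))$, which proves Theorem 1.2. ∎

## 7 Our Results for Doubling Metrics

A metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius. In such a metric, a set of diameter $R$ whose points are at least $\delta\le R$ apart has size at most $(4R/\delta)^D$. We prove Theorem 1.3 with $c=1/30$. We write $B(x,r)$ for the closed ball of radius $r$ around $x$.

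### 7.1 Finding a Heavy Ball

**Lemma 7.1.** *Suppose that $D\le\log n/(30\log\log n)$. Given $P\subseteq V$, a probability measure $\mu$ on $P$, $r>0$ and $\alpha\in[1/n,1]$, a deterministic algorithm returns a point $x\in P$ using $\tilde O((|P|+n^{1/4}/\alpha)/\alpha^2)$ queries. If some set of diameter at most $2r$ has measure at least $\alpha$, then $\mu(B(x,3r))\ge\alpha/2$.*

*Proof.* All balls in this proof are taken within $P$. Let $L:=\lceil\log|P|\rceil+1$. For real $t\in[0,L]$, set
$$r_t:=(2+t/L)\,r,\qquad\alpha_t:=(1-t/(2L))\,\alpha.$$
Call $x$ *$j$-good* if $\mu(B(x,r_j))\ge\alpha_j$. Our goal is to find an $L$-good point.

**The Tournament.** Create $\lceil2^L\mu(x)/\alpha\rceil$ copies of each $x\in P$, giving at most $2^{L+1}/\alpha$ copies. For each $j=1,\dots,L$, every copy has its own list of $m_j$ points of $P$. We specify these lists below. In test $j$, a surviving copy of $x$ *passes* if at least an $\alpha_{j-1/2}$ fraction of its list lies in $B(x,r_{j-1/2})$. We keep any $n_j:=2^{L-j}$ passing copies, or return an arbitrary point if there are too few. The output is the last survivor.

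A copy *errs* in test $j$ if it is $(j-1)$-good and fails, or if it passes and is not $j$-good. Suppose that fewer than $n_j/4$ copies err in each test $j$. We claim that at least $3n_j/2$ of the copies entering test $j$ are $(j-1)$-good.

For $j=1$, the set of measure $\alpha$ supplies $2n_1$ such copies. If the claim holds for $j$, then at least $n_j$ copies pass, and more than $3n_j/4$ of those kept are $j$-good. This proves the claim for $j+1$. For $j=L$, it shows that the output is $L$-good. It remains to choose lists that cause few errors on every admissible metric.

**Sketching the Metric.** We use the following form of low-diameter decompositions [LS93, Bar96]. Every metric on at most $n$ points has $O(\log n)$ partitions into cells of diameter $O(r\log n)$ such that each ball $B(x,3r)$ lies in a cell $Z(x)$ of one of the partitions.

Call a cell *heavy* if its measure is at least $\alpha/2$. There are $O(\alpha^{-1}\log n)$ heavy cells. In each of them, take a $\delta$-net with $\delta:=r/(16L)$. This net has at most $(\log n)^{3D}\le n^{1/10}$ points.

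The *sketch* records the partitions, the cells $Z(x)$, and the following data for each heavy cell: the nearest net point of each of its points, and the distances between its net points rounded to multiples of $\delta$. This takes
$$T:=\Theta\big((|P|+n^{1/4}/\alpha)\log^2n\big)$$
bits. If $Z(x)$ is heavy, the sketch gives estimates $\tilde d(x,y)$ for $y\in Z(x)$ with error at most $r/(4L)$. In this case, let $A_t(x):=\{y\in Z(x):\tilde d(x,y)\le r_t\}$. Then
$$B(x,r_{j-1})\subseteq A_{j-3/4}(x)\subseteq B(x,r_{j-1/2})\subseteq A_{j-1/4}(x)\subseteq B(x,r_j).$$
If $Z(x)$ is not heavy, then $x$ is not $j$-good for any $j$, and we let $A_t(x):=Z(x)$.

In both cases, an error in test $j$ implies one of the following events.

1. The set $A_{j-3/4}(x)$ has measure at least $\alpha_{j-1}$, but contains less than an $\alpha_{j-1/2}$ fraction of the list.
2. The set $A_{j-1/4}(x)$ has measure less than $\alpha_j$, but contains at least an $\alpha_{j-1/2}$ fraction of the list.

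These events depend on the metric only through its sketch.

**Fixing the Lists.** Draw all list entries independently from $\mu$, with $m_j:=\lceil CL^2T/(\alpha n_j)\rceil$ for a large constant $C$. Fix a sketch and a test $j$. By the Chernoff bound, one of the two events holds for a given copy with probability at most $2e^{-\Omega(\alpha m_j/L^2)}\le2^{-16T/n_j}$.

Since $T/n_j\ge\log n$, the total number of copies is at most $8n^2\le2^{8T/n_j}$. The probability that these events hold for at least $n_j/4$ of all the copies is therefore at most
$$\big(2^{8T/n_j}\cdot2^{-16T/n_j}\big)^{\lceil n_j/4\rceil}\le2^{-2T}.$$
A union bound over at most $2^T$ sketches and $L$ tests shows that some choice of lists works for every sketch. The algorithm finds such a choice by exhaustive search, without making any queries.

The first test uses $O(L^2T/\alpha^2)$ queries, and each later test uses $O(L^2T/\alpha)$. ∎

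### 7.2 Proof of Theorem 1.3

If $k>n^{1/4}$, apply Theorem 1.1 with $Q=nk\Lambda^{10}$. Every $g_i$ is at least $1/5$, so $\rho(Q)\le5$. If $k\le n^{1/4}$, replace $\mathrm{Cover}(U,r)$ by the following procedure.

> Run $\mathrm{Compress}(U,r)$ with unit weights to obtain $P_1$, and then $\mathrm{Compress}(P_1,9r)$ to obtain $P$. Output the hubs of both calls. Repeat the following $50k$ times, or until $P$ is empty: apply Lemma 7.1 to $P$ with its normalized weights, radius $81r$ and $\alpha=1/(10k)$, output the resulting point $x$, and delete $B(x,243r)$ from $P$.

Since $|P|\le n/k^2$, this uses $\tilde O(nk+n^{1/4}k^4)=\tilde O(nk)$ queries. It outputs $O(K)$ points.

The two compressions drop at most $|U|/50$ of the $r$-inliers. Each remaining inlier is within $O(r)$ of an output hub, or moves by at most $80r$ to an $81r$-inlier of $P$.

Suppose that the $81r$-inliers left in $P$ at the end weigh more than $|U|/10$. Then, in every iteration, some ball of radius $81r$ around a point of $O$ had measure at least $\alpha$. By Lemma 7.1, every iteration deleted at least an $\alpha/2$ fraction of the weight. The final weight is thus at most $(1-1/(20k))^{50k}|U|<|U|/10$, a contradiction.

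Hence all but $|U|/4$ of the $r$-inliers lie within $O(r)$ of the output. The proof of Lemma 5.1 now gives $v_t(X)=O(v_{\lceil t/4\rceil}(O))$, and so $\mathrm{cost}(X)=O(\mathrm{cost}(O))$ for every symmetric norm. Lemma 2.1 completes the proof. ∎

## References

- **[Bar96]** Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
- **[BEF+23]** M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA 2023.
- **[CF25]** M. Costa, E. Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115, 2025.
- **[Cha16]** C.-L. Chang. Metric 1-median selection: query complexity vs. approximation ratio. COCOON 2016.
- **[Cha22]** C.-L. Chang. Deterministic metric 1-median selection with very few queries. arXiv:2201.01436, 2022.
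- **[CKMN01]** M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.
- **[CKY06]** M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. Inf. Process. Lett. 97, 2006.
- **[CS19]** D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC 2019.
- **[GM16]** O. Grossman, D. Moshkovitz. Amplification and derandomization without slowdown. FOCS 2016.
- **[GMMO00]** S. Guha, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams. FOCS 2000.
- **[Gon85]** T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. 38, 1985.
- **[HLW06]** S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS 43, 2006.
- **[KK00]** A. Kumar, J. Kleinberg. Fairness measures for resource allocation. FOCS 2000.
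- **[LS93]** N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13, 1993.
- **[MG82]** J. Misra, D. Gries. Finding repeated elements. Sci. Comput. Program. 2, 1982.
- **[MP02]** R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. UAI 2002.
- **[Nar18]** S. Narayanan. Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.
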